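# Instance-optimal online learning with noisy side observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning where the learner sees its own loss together with noisy side observations, whose quality may change arbitrarily from round to round. Our main contribution is a single algorithm that is near-optimal on every instance and for essentially every regret target. Take any finite set $\mathcal C$ of comparators, such as arms, arms on time intervals, or sleeping experts. Give each a regret budget of at least the square root of its lifetime. Suppose these budgets can be met by a learner who knows all future observation graphs and all future advice. Then our algorithm meets them up to a factor $O(\log^3(|\mathcal C|T))$ with no knowledge of the future, for every horizon $T$, by solving one convex program per round. The same guarantee holds for arbitrary finite feedback structures in which the learner sees its own loss and arms may carry observable fees. We characterize the achievable budgets by a packing problem. As an application, we determine the whole trade-off between long-run regret and interval regret on every fixed weighted graph.

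## 1 Introduction

In online learning, a learner chooses one of $N$ arms in each of $T$ rounds and tries to lose little more than some comparator. How well it can do depends on what it observes. Mannor and Shamir (2011) described the observations by a graph on the arms, and Kocák, Neu and Valko (2016) added edge weights that measure the noise in each observation. The latter authors proved a regret bound of $\tilde O(\sqrt{N+\sum_t\alpha^*_t})$, where $\alpha_t^*$ is the effective independence number of the graph in round $t$. They asked whether this quantity characterizes the minimax regret.

As an example, think of a radio that uses one frequency band at a time. It measures the interference on that band exactly and gets rough readings of some other bands. Which readings are usable changes as the radio moves. Its operator may also want more than low regret over the whole horizon, for instance low regret in every hour. This suggests a broader question. Given the observations actually on offer, which guarantees are achievable, and can one algorithm achieve them without knowing what will be on offer later?

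The usual approach bounds the difficulty of each graph and sums over the rounds. It can lose polynomial factors for two reasons. At short horizons, it may pay to play a bad arm that is very informative. And a sequence of hard graphs may be easy as a whole, because different graphs hide different arms while the best arm stays the same.

We give an algorithm that competes with a *clairvoyant* learner, who is told all the graphs and all the advice in advance. The guarantee holds for every sequence of weighted directed graphs and every horizon, with no additive term in $N$. It also extends beyond graphs, to finite models with biased, correlated or censored observations. Its main ingredient is a regularizer that depends on the past trajectory of the algorithm. Each comparator receives a bonus as a *loan*, and the loan is withdrawn when the comparator's weight grows. If the withdrawals fail to cover the cost of learning, the trajectory itself gives a lower bound for the clairvoyant learner.

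For a fixed weighted graph, we derive an explicit formula for all achievable interval-regret guarantees. A special case is the minimax regret at every horizon, which shows that the effective independence number can be polynomially too large.

The closest earlier work treats a fixed feedback structure and the ordinary regret. Kocák and Carpentier (2023) found the minimax regret of every fixed unweighted graph with self-loops, at every horizon and up to logarithms. Wu et al. (2015) proved lower bounds for Gaussian side observations, and Alon et al. (2017) and Eldowa et al. (2023) gave bounds in terms of independence numbers. For general fixed structures, Lattimore (2022) and Foster et al. (2022) related the regret to the information ratio and the decision-estimation coefficient. Our comparators are the sleeping experts of Freund et al. (1997) and Blum and Mansour (2007). Trade-offs between comparators under bandit feedback were studied by Lattimore (2015), Daniely et al. (2015) and Marinov and Zimmert (2021).

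We also borrow several ideas. The computation within a round is a form of exploration by optimisation (Lattimore and Szepesvári, 2020). For graphs it uses the weighted implicit-exploration estimates of Kocák et al. (2014, 2016). Our regularizer stiffens in the manner of AdaHedge (de Rooij et al., 2014). The loans are related to the negative regret that Agarwal et al. (2017) obtain from increasing learning rates, and to the pathwise Doob inequalities of Acciaio et al. (2013).

## 2 Background

We write $|z|$ for the sum of the coordinates of a nonnegative vector. The letter $C$ denotes universal constants, and $\tilde O$ hides factors polylogarithmic in $N$ and $T$. We assume $N,T\ge2$.

In the model of Kocák et al. (2016), a graph $G$ has weights $s(j,k)\in[0,1]$ with $s(j,j)=1$. If the losses are $\ell\in[0,1]^N$, playing arm $j$ reveals
$$o_k=s(j,k)\,\ell_k+(1-s(j,k))\,\xi_k,\qquad k\in[N].$$
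The noise $\xi_k$ has mean zero and is bounded by a known $R>0$. We call
$$w_G(j,k)=\frac{s(j,k)^2}{s(j,k)^2+(1-s(j,k))^2R^2}$$
the *precision* of the arc $j\to k$. The effective independence number is $\alpha^*=\min_\varepsilon\alpha(\varepsilon)/\varepsilon^2$, where $\alpha(\varepsilon)$ is the independence number of the graph of arcs with weight at least $\varepsilon$.

We work in a more general setting. A *model* $M$ assigns to each arm $j$ a distribution $M(j)$ over signals. A signal $o$ includes the loss $\ell(o)\in[0,1]$ of the arm played, and $\ell_M(j)$ denotes the mean of this loss under $M(j)$. A *feedback structure* is a convex set of models, of one of two kinds.

- A **graph structure** is given by a finite list of weighted graphs. A model is any joint law of a graph $G$ from the list, losses $\ell\in[0,1]^N$ and noise $\xi\in[-R,R]^N$ with $\mathbb E[\xi\mid G,\ell]=0$. The signal is $(G,o)$. If the list has several graphs, the learner sees which one was used only after playing.
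- A **finite structure** is the convex hull of finitely many models with finitely many signals.

There is a finite set $\mathcal C$ of comparators. The protocol is as follows, and the environment may base all its choices on the past.

> **For $t=1,\dots,T$:**
> 1. The environment announces a structure $\mathcal M_t$. For each $c\in\mathcal C$, it announces either an arm $c_t$ or that $c$ is asleep.
> 2. It secretly picks a model $M_t\in\mathcal M_t$ and fees $e_t\in[-1,1]^N$.
> 3. The learner picks an arm $I_t$.
> 4. The learner observes $o_t\sim M_t(I_t)$ and $e_t$, and pays $\ell(o_t)+e_t(I_t)$.

With $v_t=\ell_{M_t}+e_t$, the regret against $c$ is
$$\mathrm{Reg}(c)=\mathbb E\sum_{t:\ c\text{ awake}}\big(v_t(I_t)-v_t(c_t)\big).$$

The sequence of announcements in step 1 is the *schedule* $S$. A schedule uses one kind of structure throughout. **Graph schedules have no fees.** For finite structures, some freedom of this kind is needed. Otherwise the last $2T/3$ rounds could force loss 0 on one arm and loss 1 on the others, and the schedule alone would reveal the best arm.

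Each comparator has a *budget* $B_c\ge1$, and we assume that $c$ is awake in at most $B_c^2$ rounds. Our benchmark is
$$\lambda^*(S)=\inf\big\{\lambda\ge1:\ \text{some learner who knows }S\text{ guarantees }\mathrm{Reg}(c)\le\lambda B_c\text{ for all }c\big\},$$
where the guarantee must hold in all environments that follow $S$. For the ordinary regret, let $\mathcal C$ be the set of arms and take $B_c=\sqrt T$. Then $\lambda^*(S)\sqrt T$ is the clairvoyant minimax regret up to a constant factor, because regret of order $\sqrt T$ is unavoidable even with full information.

## 3 Algorithm and main result

We first define the quantity that governs the regret. We measure information by the triangular discrimination $d(P,Q)=\int (dP-dQ)^2/(dP+dQ)$, which is jointly convex and at most 2.

**Definition 1.** A *packing* for a schedule consists of the following.

- Each round $t$ has a *null model* $\bar M_t\in\mathcal M_t$ and *prices* $\pi_t\in[0,1]^N$.
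- There are finitely many *threats*. Threat $i$ has a comparator $c^i$, a weight $y_i>0$ and a deadline $\tau_i\in[T]$. Let $J_i=\{t\le\tau_i: c^i\text{ awake}\}$.
- For each $t\in J_i$, threat $i$ has a model $M_{t,i}\in\mathcal M_t$ with $\delta_{t,i}:=\ell_{\bar M_t}(c^i_t)-\ell_{M_{t,i}}(c^i_t)\ge0$.

Write $\Delta_i=\sum_{t\in J_i}\delta_{t,i}$ and $d_{t,i}(j)=d(M_{t,i}(j),\bar M_t(j))$. We require
$$\sum_{i:\,t\in J_i}y_i\Delta_i\,d_{t,i}(j)\le\pi_t(j)\sum_{i:\,t\in J_i}y_i\qquad\text{for all }t,j.\tag{1}$$
Put
$$\mathrm{gain}=\sum_iy_i\Delta_i,\qquad \mathrm{price}=\sum_iy_i\sum_{t\in J_i}\pi_t(c^i_t),\qquad \mathrm{budget}=\sum_iy_iB_{c^i}.$$
The *packing value* $\Lambda(S)$ is the least $\lambda\ge1$ such that every packing satisfies $\mathrm{gain}\le\mathrm{price}+\lambda\cdot\mathrm{budget}$.

A threat is a hypothesis under which one comparator is better than it looks. Condition (1) says that the price of each arm covers the information it gives about the threats.

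For graph schedules we admit only packings of the following simple form. The null model draws $G$ from some distribution on the list. It draws the losses as independent fair coins, and the noise i.i.d. with density $\varphi(z)=\frac{3}{2R}(1-|z|/R)_+^2$. The model $M_{t,i}$ differs only in that the loss of arm $k=c^i_t$ has conditional mean $\frac12-\delta(G)$, with $\delta(G)\in[0,\frac14]$. Appendix A shows that
$$\tfrac12\,\mathbb E\big[w_G(j,k)\delta(G)^2\big]\le d_{t,i}(j)\le11\,\mathbb E\big[w_G(j,k)\delta(G)^2\big].\tag{2}$$

### 3.1 A single round

Suppose a nonempty set of awake comparators has been given weights $q_c>0$ and *stiffnesses* $a_c\ge8$, which act as inverse learning rates. Let $x_k=\sum_{c:\,c_t=k}q_c$ and $X=|x|$. The learner will play from
$$p=\frac{x+u}{|x+u|}$$
for an exploration vector $u\ge0$. We write $\mathbb E_M$ for the expectation over $j\sim p$ and $o\sim M(j)$.

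**Lemma 1.** *There are a vector $u\ge0$, prices $\pi\in[0,1]^N$, loss estimates $\hat\ell_c(j,o)$ and models $\bar M,M_c\in\mathcal M_t$ with the following properties. The numbers $\delta_c=\ell_{\bar M}(c_t)-\ell_{M_c}(c_t)$ are nonnegative, and with $g=\sum_cq_c\delta_c$, for every $M\in\mathcal M_t$:*

*(a) $|\hat\ell_c|\le a_c/4$ and $\mathrm{bias}_c(M):=\ell_M(c_t)-\mathbb E_M\hat\ell_c\ge0$;*

*(b) $|u|+\sum_cq_c\big(\mathrm{bias}_c(M)+\mathbb E_M\hat\ell_c^2/a_c\big)\le100g+\sum_cq_c/a_c$;*

*(c) $\langle x,\pi\rangle\le100g$, and $\sum_cq_ca_c\,d(M_c(j),\bar M(j))\le X\pi(j)/2$ for all $j$.*

*For graph structures, the models have the form admitted in packings.*

The proof is in Appendix A. For a graph structure, all these objects come from one convex program in $N$ variables. For a finite structure, they come from a convex program and a convex-concave saddle-point problem. Both have size polynomial in $N$, $|\mathcal C|$ and the description of the structure. We treat these programs as solved exactly.

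### 3.2 An adaptive algorithm: FTRL-L

Our algorithm is follow-the-regularized-leader with loans. Let $H=\lceil\log_2(16|\mathcal C|T)\rceil$. The algorithm runs in epochs. Each epoch has a scale $\kappa$, and the first has $\kappa=16H$. Within an epoch, put $b_c=\kappa B_c$, and for each *level* $h\in[H]$ put
$$y_{c,h}=\frac{2^h}{b_c},\qquad \beta_{c,h}(q)=\int_0^q\Big(1-\frac z{4y_{c,h}}\Big)_+dz.$$
Each comparator has an estimated regret $\hat R_c$. At each level it has a stiffness $a_{c,h}$ and a loan $D_{c,h}$. An epoch starts with $\hat R_c=0$ and $a_{c,h}=D_{c,h}=b_c$. These variables define the strictly concave function
$$F_c(q)=(\hat R_c-2Hb_c)\,q+\sum_{h=1}^H\Big(a_{c,h}\,\beta_{c,h}(q)+D_{c,h}\min\{q,y_{c,h}\}\Big),\qquad q\in[0,4y_{c,H}].$$

> **Algorithm 1 (FTRL-L), round $t$.**
> 1. Let $q_c=\arg\max F_c$ for all $c$. If some $q_c>2y_{c,H}$, start a new epoch with $\kappa$ doubled. This resets every $q_c$ to 0.
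> 2. *Withdraw loans:* set $D_{c,h}=0$ whenever $y_{c,h}<q_c$.
> 3. Call an awake $c$ *active at level $h$* if $y_{c,h}<q_c\le2y_{c,h}$, and then let $a_c=a_{c,h}$. Apply Lemma 1 to the active comparators and play $I_t\sim p$. If none is active, play any arm and set $\pi=0$ and $g=0$.
> 4. For each awake $c$, add $\hat r_c=\ell(o_t)+e_t(I_t)-e_t(c_t)-\hat\ell_c$ to $\hat R_c$, where $\hat\ell_c=0$ if $c$ is not active.
> 5. *Lend:* for each awake $c$ and each $h$, add $\pi(c_t)$ to $D_{c,h}$.
> 6. For each $c$ active at a level $h$, add $\delta_c$ to $a_{c,h}$.

Apart from the current announcement, the algorithm needs only $T$ and the budgets.

**Theorem 1.** *(i) Every schedule satisfies $\Lambda(S)\le60\,\lambda^*(S)$.*

*(ii) If $\Lambda(S)\le\lambda$ for every schedule that the environment can produce, then FTRL-L guarantees $\mathrm{Reg}(c)\le CH^3\lambda B_c$ for all $c\in\mathcal C$.*

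*In particular, on every schedule $S$ and for every $c\in\mathcal C$,*
$$\mathrm{Reg}(c)=O\big(\log^3(|\mathcal C|T)\big)\cdot\lambda^*(S)\,B_c.$$

The theorem is proved in Section 5. It says that the packing value determines the achievable guarantees, and that knowing the future is worth at most a polylogarithmic factor. The algorithm never computes $\Lambda$.

## 4 The packing value

### 4.1 Changing graphs

Suppose round $t$ has a single graph, with precisions $w_t$, and the comparators are the arms. For a distribution $p$, let
$$Q_t(p)=\sum_k\frac{p_k}{\sum_jp_jw_t(j,k)+1/T},\qquad U=\sup\sum_{t:\,\mu_t\neq0}|\mu_t|\,Q_t\Big(\frac{\mu_t}{|\mu_t|}\Big).$$
The supremum is over vectors $\mu_1\ge\mu_2\ge\dots\ge0$, ordered coordinatewise, with $|\mu_1|=1$.

**Proposition 1.** *With a common budget $B\ge\sqrt T$, we have $\Lambda\le\max\{1,\sqrt{3U}/B\}$. Moreover, FTRL-L run with $u=0$ and $B=N+\sqrt T$ needs no information about a graph until after playing, and its regret is $\tilde O(N+\sqrt U)$.*

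The proof is in Appendix B. For constant $R$, Lemma 2 of Kocák et al. (2016) gives $Q_t(p)=O(\alpha_t^*\log(NT))$ for all $p$. We therefore recover their bound in their protocol, up to logarithms and an additive $N$.

The new bound can be much smaller. Split $N=m^2$ arms into $m$ equal blocks, and let $T$ be a multiple of $m$. Let the block $A_t$ cycle through the blocks. In round $t$, the arms of $A_t$ observe only themselves, and all other arms observe everything perfectly. Each of these graphs, if held fixed, forces regret $\Omega(N^{1/4}\sqrt T)$ for large $T$ (Mannor and Shamir, 2011).

In $Q_t(p)$, the arms outside $A_t$ contribute at most 1. Those inside contribute at most 1 if $p(A_t)\le\frac12$, and at most $m$ in any case. Hence $Q_t(p)\le2+2m\,p(A_t)$, and so $U\le4T$. The regret on the sequence is only $\tilde O(\sqrt T)$.

### 4.2 A fixed graph

Let $W=(w(j,k))$ be the precision matrix of a fixed graph. For a distribution $\nu$ on the arms, put
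$$w_-(\nu)=\min_j(W\nu)_j,\qquad w_0(\nu)=\nu^\top W\nu,\qquad w_+(\nu)=\max_j(W\nu)_j.$$
These measure how well an arm drawn from $\nu$ is observed from the least informative arm, from another arm drawn from $\nu$, and from the most informative arm. For $\gamma>0$, define
$$\Theta_\gamma(n)=\max_\nu\min\Big\{n,\ \sqrt{\frac n{w_-(\nu)}},\ \frac1{\gamma\,w_0(\nu)},\ \sqrt{\frac n{\gamma\,w_+(\nu)}}\Big\},\qquad B_\gamma(n)=\sqrt n+\gamma n+\Theta_\gamma(n).$$

**Theorem 2.** *(i) For every $\gamma>0$, FTRL-L with suitable budgets has regret $\tilde O(B_\gamma(n))$ against every arm on every interval of length $n$, for all $n\le T$ simultaneously.*

*(ii) Let $\gamma\ge T^{-1/2}$ and $r\ge\sqrt n$. Suppose a learner guarantees regret at most $\gamma T$ on $[T]$ and at most $r$ on every interval of length $n$. Then $r\ge\Theta_\gamma(n)/C$.*

The proof is in Appendix C. The theorem describes the whole Pareto frontier up to logarithms. Given any learner, let $f(n)$ be $\sqrt n$ plus its worst-case regret on intervals of length at most $n$, and let $\gamma=f(T)/T$. Splitting long intervals gives $\gamma n\le2f(n)$. Part (ii) then gives $B_\gamma(n)=O(f(n))$ for all $n$.

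For bandit feedback, $\Theta_\gamma(n)$ has order $\min\{n,N/\gamma\}$, which recovers the impossibility result of Daniely et al. (2015). Adding one arm that observes everything reduces it to at most $\sqrt{n/\gamma}$.

Taking $n=T$ shows that the minimax regret lies between $V/C$ and $\tilde O(V)$, where
$$V=\max_\nu\min\Big\{T,\ \sqrt{T/w_0(\nu)},\ \big(T^2/w_+(\nu)\big)^{1/3}\Big\}.$$
For the upper bound, use $\gamma=V/T$, which gives $\Theta_\gamma(T)\le V$. For the lower bound, use $r=\gamma T$ and $w_-\le w_0$.

This answers the question of Kocák et al. in the negative. Let $N=m^2$ and $R=1$. Isolate $m$ arms, and join all the others by arcs of weight $m^{-1/2}$. Then $\alpha^*=N$, but $w_0(\nu)\ge1/(2m)$ for all $\nu$, so $V=O(N^{1/4}\sqrt T)$.

## 5 Analysis

### 5.1 Proof of Theorem 1(i)

First allow fees. Fix a packing, and a learner that guarantees $\mathrm{Reg}(c)\le\lambda B_c$ for all $c$, with $\lambda\ge1$.

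The *null environment* uses the models $\bar M_t$ and the fees $\pi_t/16-\ell_{\bar M_t}$, so that $v_t=\pi_t/16$. Write $\mathbb E_0$ for its expectation, and put
$$\epsilon_i=\mathbb E_0\sum_{t\in J_i}d_{t,i}(I_t).$$

For threat $i$, change the fees after round $\tau_i$ to $-\ell_{\bar M_t}$, so that no further regret accrues. Call the resulting law $\mathbb P_i^0$. The guarantee against $c^i$ gives
$$\mathbb E_0\sum_{t\in J_i}\pi_t(I_t)\le\sum_{t\in J_i}\pi_t(c^i_t)+16\lambda B_{c^i}.$$
Multiply by $y_i$, sum over $i$ and apply (1):
$$\sum_iy_i\Delta_i\epsilon_i\le\mathrm{price}+16\lambda\cdot\mathrm{budget}.\tag{3}$$

Now define a second environment, with law $\mathbb P_i$ and the same fees as $\mathbb P_i^0$. In a round $t\in J_i$ it uses the perturbed model $\frac78\bar M_t+\frac18M_{t,i}$, provided that $\sum_{s\in J_i,\,s<t}d_{s,i}(I_s)<8$. In all other rounds it uses $\bar M_t$.

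Bounding KL by $\chi^2$ gives $\mathrm{KL}(Q\,\|\,\frac78Q+\frac18P)\le d(P,Q)/8$. By the chain rule, $\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i)\le\epsilon_i/8$. Let $E$ be the event that $\sum_{t\in J_i}d_{t,i}(I_t)\ge8$. Markov's inequality gives $\mathbb P_i^0(E)\le\epsilon_i/8$. Since the squared Hellinger distance is at most KL,
$$\mathbb P_i(E)\le2\,\mathbb P_i^0(E)+2\,\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i)\le\epsilon_i/2.$$

Outside $E$, every round of $J_i$ is perturbed. Hence
$$\mathbb E_i\sum_{t\in J_i}v_t(c_t^i)\le\frac1{16}\sum_{t\in J_i}\pi_t(c^i_t)-\frac{\Delta_i}8\Big(1-\frac{\epsilon_i}2\Big).$$

The signal contains the loss, so $|\ell_{M_{t,i}}(j)-\ell_{\bar M_t}(j)|\le\sqrt{d_{t,i}(j)}$. There are at most $B_{c^i}^2$ perturbed rounds, and $d_{t,i}(I_t)$ sums to at most 10 over them. By Cauchy–Schwarz,
$$\sum_{t\in J_i}v_t(I_t)\ge-\frac{\sqrt{10}}8B_{c^i}\ge-\frac{B_{c^i}}2.$$

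The guarantee against $c^i$ under $\mathbb P_i$ now gives
$$\Delta_i\le\tfrac12\Delta_i\epsilon_i+\tfrac12\sum_{t\in J_i}\pi_t(c^i_t)+(8\lambda+4)B_{c^i}.$$
Multiplying by $y_i$, summing and using (3) yields $\mathrm{gain}\le\mathrm{price}+20\lambda\cdot\mathrm{budget}$.

For a graph schedule, we convert a learner that expects no fees into one that handles them. Give it the feedback $\big(o_k+s(I_t,k)(e_t(k)+1)\big)/3$. This is the feedback produced by the losses $(\ell+e_t+1)/3\in[0,1]^N$ and the noise $\xi/3$. The conversion multiplies the regret by 3, so $\Lambda\le60\lambda^*$. ∎

For graph schedules these environments have i.i.d. noise, so the lower bound holds in the original model of Kocák et al.

### 5.2 Proof of Theorem 1(ii)

We track the potential $\Psi=\sum_c\max F_c$. Each term is at least $F_c(0)=0$, and $\Psi=0$ when an epoch starts.

**Lemma 2.** *Let $q$ maximize $F_c$. Fix a level $h$, and write $y=y_{c,h}$ and $a=a_{c,h}$.*

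*(a) If $q\le2y$, then $\hat R_c\le2Hb_c-a/2$, and for every $r\le a/2$,*
$$\max_z\{F_c(z)+rz\}\le F_c(q)+qr+2yr^2/a.$$

*(b) If $q>2y_{c,H}$, then $F_c(q)\ge2^{H-1}$.*

*Proof.* Let $\beta=\beta_{c,h}$ and $\rho(z)=\beta(q)+\beta'(q)(z-q)-\beta(z)$. The function $F_c+a\rho$ is concave and has the same one-sided derivatives at $q$ as $F_c$. So it is maximized at $q$, which means
$$F_c(z)\le F_c(q)-a\rho(z).\tag{4}$$
When $z,q\le4y$, we have $\rho(z)=(z-q)^2/(8y)$.

(a) Here $\beta'(q)\ge\frac12$. The right derivative of $F_c$ at $q$ is nonpositive, and every term in the sum over levels is nondecreasing. This gives the bound on $\hat R_c$. The function $r(z-q)-a\rho(z)$ is at most $2yr^2/a$ on $[0,4y]$. Beyond $4y$ its slope is $r-a\beta'(q)\le0$. Now apply (4).

(b) Take $h=H$ and $z=0$ in (4). Then $F_c(q)\ge b_cy_{c,H}/2=2^{H-1}$. ∎

A withdrawal in step 2 changes $F_c$ by a constant near $q_c$ and preserves concavity. It therefore leaves $q_c$ unchanged and lowers $\Psi$ by exactly $y_{c,h}D_{c,h}$. Let $\mathrm{repaid}$ be the total of these amounts over an epoch, and let $g_t$ be the value of $g$ in round $t$. The next lemma turns the algorithm's trajectory into a packing.

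**Lemma 3.** *Every epoch determines a packing for the realized schedule such that, with sums over the rounds of the epoch,*
$$\sum_tg_t\le4\,\mathrm{gain},\qquad \sum_t\sum_{c\text{ active}}\frac{q_c}{a_c}\le2\,\mathrm{budget},\qquad \mathrm{repaid}\ge\kappa\cdot\mathrm{budget}+\mathrm{price}-100\sum_tg_t.$$

*Proof.* Use the null models and prices computed by the algorithm in this epoch. In all other rounds, use any admitted null model and zero prices.

Create a threat $i=(c,h)$ whenever $c$ is active at level $h$ in some round of the epoch. Give it weight $y_{c,h}$, and let $\tau_i$ be the last such round. Let $a^*_i$ be the final value of $a_{c,h}$. Call a round *late* for $i$ if $c$ is active at level $h$ and $a_{c,h}\ge a_i^*/2$ at the start of the round. In late rounds, let $M_{t,i}$ be the model $M_c$ from Lemma 1. In the other rounds, let $M_{t,i}=\bar M_t$.

The increments $\delta_c\in[0,1]$ of $a_{c,h}$ sum to $a_i^*-b_c$. Those from rounds that are not late sum to at most $(a_i^*/2+1-b_c)_+\le(a_i^*-b_c)/2$. Hence
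$$\frac{a_i^*-b_c}2\le\Delta_i\le\frac{a_i^*}2.\tag{5}$$

We check (1). In a late round, $y_i\le q_c$ and $\Delta_i\le a_c$. By Lemma 1(c), the left side of (1) is at most $X\pi_t(j)/2$. Every active $c$ supplies a threat with $t\in J_i$ and $y_i\ge q_c/2$. So the right side of (1) is at least $X\pi_t(j)/2$.

The first claimed inequality follows from $q_c\le2y_i$ and (5). The second holds because $c$ is awake in at most $B_c^2$ rounds and $a_c\ge B_c$.

For the third, note that $q_c>y_{c,h}$ in round $\tau_i$. By step 2 of that round, the initial loan $\kappa B_c$ at level $h$ has been withdrawn. So has every price $\pi_t(c_t)$ with $t\in J_i$ and $t<\tau_i$. Only the terms $y_i\pi_{\tau_i}(c_{\tau_i})$ of $\mathrm{price}$ are missing. By Lemma 1(c), those with $\tau_i=t$ sum to at most $\langle x,\pi_t\rangle\le100g_t$. ∎

We now bound the change of $\Psi$ in steps 4–6. For an awake $c$, put $r_c=\hat r_c+H\pi(c_t)$. We use the bound $\pi\le1$ only through $\pi\le B_c$, which gives $H\pi(c_t)\le b_c/16$. It follows that
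$$|r_c|\le3+|\hat\ell_c|+H\pi(c_t)\le|\hat\ell_c|+b_c/4.$$

Suppose $c$ is awake but not active. Then $q_c\le y_{c,1}$ and $|r_c|\le b_c/2$, and $F_c(z)$ grows by at most $r_cz$. By Lemma 2(a) with $h=1$, $\max F_c$ grows by at most $y_{c,1}b_c=2$.

Suppose $c$ is active at level $h$. Then $|r_c|\le a_c/2$. Since $\beta_{c,h}\le2y_{c,h}\le 2q_c$, the value $F_c(z)$ grows by at most $r_cz+2q_c\delta_c$. We also have $r_c^2\le3\big(9+\hat\ell_c^2+H^2\pi(c_t)^2\big)$. By Lemma 2(a), $\max F_c$ grows by at most
$$q_c\Big(\hat r_c+\frac{6\hat\ell_c^2+54}{a_c}+2H\pi(c_t)+2\delta_c\Big).$$

In both cases, Lemma 2(a) also shows that $\hat R_c\le2Hb_c$ after the update. By Lemma 1(a), the conditional mean of $\hat r_c$ is at least the expected regret against $c$ in that round. Therefore
$$\mathrm{Reg}(c)\le2HB_c\;\mathbb E\sum_{\text{epochs}}\kappa.\tag{6}$$

Condition on the past and on the environment's choices in round $t$. Since $v_t\in[-1,2]^N$,
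$$\mathbb E\sum_{c\text{ active}}q_c\hat r_c=\langle Xp-x,v_t\rangle+\sum_{c\text{ active}}q_c\,\mathrm{bias}_c(M_t)\le3|u|+\sum_{c\text{ active}}q_c\,\mathrm{bias}_c(M_t).$$
By Lemma 1(b) and (c), the expected increase of $\Psi$ in steps 4–6 is at most
$$2|\mathcal C|+802Hg_t+60\sum_{c\text{ active}}q_c/a_c.$$
Let $K=4000H$, and let $\Psi_{\rm end}$ be the potential after the last update of an epoch. Summing over the epoch and applying Lemma 3 gives, conditionally on the start of the epoch,
$$\mathbb E\,\Psi_{\rm end}\le2|\mathcal C|T+\mathbb E\big[K\cdot\mathrm{gain}-\mathrm{price}-(\kappa-120)\,\mathrm{budget}\big].\tag{7}$$

Now replace each $M_{t,i}$ by $(1-\frac1K)\bar M_t+\frac1KM_{t,i}$, and each $\pi_t$ by $\pi_t/K^2$. This divides $\Delta_i$ by $K$ and, by convexity, divides $d_{t,i}$ by at least $K$. It also preserves the form required for graph schedules. The result is again a packing, so
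$$K\cdot\mathrm{gain}\le\mathrm{price}+K^2\lambda\cdot\mathrm{budget}.$$

If $\kappa\ge K^2\lambda+120$, then (7) gives $\mathbb E\,\Psi_{\rm end}\le2|\mathcal C|T$. By Lemma 2(b) and Markov's inequality, such an epoch ends in a restart with conditional probability at most $4|\mathcal C|T/2^H\le\frac14$.

Let $\kappa^*$ be the first scale in the doubling sequence with $\kappa^*\ge K^2\lambda+120$. Then
$$\mathbb E\sum_{\text{epochs}}\kappa\le\kappa^*+\kappa^*\sum_{n\ge0}2^n4^{-n}=3\kappa^*=O(H^2\lambda).$$
Substituting into (6) completes the proof. ∎

## 6 Conclusions and open problems

One algorithm matches, up to $O(\log^3(|\mathcal C|T))$, what a clairvoyant learner can guarantee, and the packing value describes what that is. Some factor growing with $|\mathcal C|$ is unavoidable. For threshold experts with full information, the construction of Ben-David et al. (2009) forces regret $\Omega(\sqrt{T\log|\mathcal C|})$. On each of its schedules only $O(\log|\mathcal C|)$ experts are distinct, so a clairvoyant learner has regret $O(\sqrt{T\log\log|\mathcal C|})$.

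The best power of the logarithm remains open. Our results also do not cover budgets below the square root of a comparator's lifetime, or structures in which the learner does not observe its own loss.

## A Proof of (2) and Lemma 1

**Proof of (2).** The two models give $G$ the same law, so we may condition on $G$. They then differ only in the coordinate $o_k$, which is independent of the others. Write $s$, $w$ and $\delta$ for the relevant values. The case $s=0$ is trivial.

The statistic $o_k/s$ has second moment at most $1/w$ under both models, and its means differ by $\delta$. Cauchy–Schwarz gives $\delta^2\le2d_{t,i}(j)/w$.

For the upper bound, let $P_0$ and $P_1$ be the laws of $o_k$ given $\ell_k=0$ and $\ell_k=1$. The two laws of $o_k$ differ by $\delta(P_0-P_1)$, and their sum is at least $\frac34(P_0+P_1)$. So $d_{t,i}(j)\le\frac43\delta^2d(P_0,P_1)$, and it suffices to show $d(P_0,P_1)\le8w$. This is clear if $s=1$.

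If $s<1$, then after rescaling, $P_0$ and $P_1$ are translates of $\varphi$ at distance $s/(1-s)$. Put $\zeta=s^2/((1-s)^2R^2)$, so that $w=\zeta/(1+\zeta)$. Since $\int((\sqrt\varphi)')^2=3/R^2$,
$$d(P_0,P_1)\le2\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2\le6\zeta.$$
Finally, $\min\{2,6\zeta\}\le8\zeta/(1+\zeta)$. ∎

**Lemma 1 for graph structures.** Write $P_{G,c}(z)=\sum_jz_jw_G(j,c_t)$, and define
$$\theta_c(G)=\frac X{a_cP_{G,c}(x+u)+8X}\le\frac18.$$
Choose $u\ge0$ to minimize the convex function $|u|+\max_G\sum_cq_c\theta_c(G)$. The optimality conditions give a distribution on the maximizing graphs such that
$$\pi(j):=\frac1X\,\mathbb E_G\sum_cq_ca_c\,w_G(j,c_t)\,\theta_c(G)^2\le1,$$
with equality when $u_j>0$.

Let $\bar M$ be the null model with this distribution of $G$. Let $M_c$ lower the mean of arm $c_t$ by $\theta_c(G)/5$. Then $5g=\max_G\sum_cq_c\theta_c(G)\le X/8$. The second part of (c) follows from (2), since $11/25\le1/2$. Also
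$$|u|+\langle x,\pi\rangle=\langle x+u,\pi\rangle\le\mathbb E_G\sum_cq_c\theta_c(G)=5g.$$
This proves the first part of (c) and shows that $|u|\le X$.

With $k=c_t$, use the estimate
$$\hat\ell_c=\frac{w_G(j,k)\,o_k/s(j,k)}{P_{G,c}(p)+8/a_c},$$
taken to be 0 if $s(j,k)=0$. With $w=w_G(j,k)$, the numerator has absolute value at most $w+\sqrt{w(1-w)}\le2$. Hence $|\hat\ell_c|\le a_c/4$.

Given $(G,\ell)$, the numerator has mean $P_{G,c}(p)\ell_k$ and second moment at most $P_{G,c}(p)$. So the conditional bias is nonnegative, which completes (a). Its sum with the conditional mean of $\hat\ell_c^2/a_c$ is at most
$$\frac9{a_cP_{G,c}(p)+8}\le18\,\theta_c(G).$$
The left side of (b) is therefore at most $5g+90g$. ∎

**Lemma 1 for finite structures.** For any tuple of models $(\bar M,(M_c))$, define $g$ as in the lemma and put
$$\pi(j)=\frac2X\sum_cq_ca_c\,d(M_c(j),\bar M(j)).$$
Choose the tuple to maximize the concave function $g-\langle x,\pi\rangle/72$ subject to $\pi\le1$. Let $g_0$ be the optimal value.

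At the optimum $\delta_c\ge0$, since otherwise we could improve it by replacing $M_c$ with $\bar M$. A tuple of identical models is strictly feasible and has value 0. Hence $0\le g_0\le g$, and (c) holds.

By Lagrange duality, there is $u\ge0$ such that every tuple, with its values $g'$ and $\pi'$, satisfies
$$g'-\frac{\langle x+u,\pi'\rangle}{72}\le g_0-\frac{|u|}{72}.\tag{8}$$
A tuple of identical models gives $|u|\le72g$. If $|u|>X$, then $X\le72g$, and (a) and (b) hold after replacing $u$ by 0 and taking $\hat\ell_c=0$. So assume $|u|\le X$, which gives $p\ge(x+u)/(2X)$.

For functions $\phi_c(j,o)$ bounded by $1/16$ in absolute value and a tuple $(\bar M',(M_c'))$, let
$$\Gamma=g'+\sum_cq_ca_c\big(\mathbb E_{M'_c}\phi_c-\mathbb E_{\bar M'}\phi_c+\mathbb E_{\bar M'}\phi_c^2\big).$$
Given the tuple, take $\phi_c(j,\cdot)=\frac1{16}\frac{Q-P}{Q+P}$, where $P=M_c'(j)$, $Q=\bar M'(j)$ and $0/0=0$. Then
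$$\mathbb E_P\phi_c-\mathbb E_Q\phi_c+\mathbb E_Q\phi_c^2\le\Big(-\frac1{16}+\frac1{256}\Big)d(P,Q)\le-\frac{d(P,Q)}{18}.$$
So $\Gamma\le g'-X\langle p,\pi'\rangle/36\le g_0$ by (8). The function $\Gamma$ is convex in $(\phi_c)$ and affine in the tuple, and both range over compact convex sets. By the minimax theorem, a single choice of $(\phi_c)$ gives $\Gamma\le g_0$ for all tuples.

For this choice, set
$$m_c=\max_{M}\{a_c\mathbb E_M\phi_c-\ell_M(c_t)\},\qquad\hat\ell_c=a_c\phi_c-m_c.$$
The bias is nonnegative and $|\hat\ell_c|\le a_c/8+1\le a_c/4$, so (a) holds.

Now take $\bar M'=M$, and let $M_c'$ attain $m_c$. The inequality $\Gamma\le g_0\le g$ becomes
$$\sum_cq_c\big(\mathrm{bias}_c(M)+a_c\mathbb E_M\phi_c^2\big)\le g.$$
Splitting the second moment into variance and squared mean gives
$$\mathbb E_M\hat\ell_c^2\le a_c^2\,\mathbb E_M\phi_c^2+1+\mathrm{bias}_c(M)^2.$$
Since $\mathrm{bias}_c(M)\le a_c$, the left side of (b) is at most $72g+2g+\sum_cq_c/a_c$. ∎

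## B Proof of Proposition 1

Take a packing, possibly with prices above 1, and normalize its weights to sum to 1. Then $\mathrm{budget}=B$. Let $\mu_t(k)$ be the total weight of the threats on arm $k$ with deadline at least $t$. Put $P_{t,k}=\sum_j\mu_t(j)w_t(j,k)/|\mu_t|$. For a threat $i$ on arm $k$, let
$$E_i=\sum_{t\le\tau_i}\delta_{t,i}^2P_{t,k},\qquad V_i=\sum_{t\le\tau_i}\frac1{P_{t,k}+1/T}.$$

By (1) and (2),
$$\mathrm{price}=\sum_t\langle\mu_t,\pi_t\rangle\ge\tfrac12\sum_iy_i\Delta_iE_i.$$
Cauchy–Schwarz gives $\Delta_i^2\le V_i(E_i+1)$. Considering $E_i\ge2$ and $E_i<2$ separately, we get $\Delta_i(1-E_i/2)\le\sqrt{3V_i}$. Also $\sum_iy_iV_i=\sum_t|\mu_t|Q_t(\mu_t/|\mu_t|)\le U$. By Jensen's inequality, $\mathrm{gain}-\mathrm{price}\le\sqrt{3U}$. This proves the first claim.

For the second, set $u=0$ in the graph construction of Appendix A. Then $p=x/X$ does not depend on the graph, and everything else can be computed after playing. All conclusions of Lemma 1 remain true except $\pi\le1$.

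The self-loops give $\theta_c^2\le X/(32a_cx_{c_t})$, and so $\pi(j)\le N\le B$. This is the only bound on prices used in Section 5.2, and the inequality proved above allows large prices. The regret is therefore $O(H^3(B+\sqrt U))$. Finally, $U\ge T/2$ because $Q_t\ge1/2$. ∎

## C Proof of Theorem 2

**Part (i).** Use one comparator for each arm and each interval. Give it the budget $B_\gamma(n)$, where $n$ is the length of the interval rounded up to a power of two. Rounding changes the budget by at most a factor of 2. By Theorem 1, it suffices to prove $\Lambda=O(\log^4T)$.

Take a packing, and let $n_i$ be the rounded length for threat $i$. The threats with $\Delta_i<B_\gamma(n_i)$ contribute at most $\mathrm{budget}$ to the gain. Call the other threats *large*.

Fix a round $t$, and normalize the weights of the threats with $t\in J_i$ to sum to 1. Let $\mu$ be the resulting distribution on the arms, and put
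$$P=\langle\mu,\pi_t\rangle,\qquad z=\sum_{i:\,t\in J_i}y_i\frac{B_\gamma(n_i)}{n_i}\ge\max\Big\{\gamma,\frac1{2T}\Big\}.$$
Threats with $\delta_{t,i}\le1/(2T)$ gain at most $z$ in this round. Split the remaining large threats into $L=O(\log^2T)$ groups, each with a common $n_i=n$ and with $\delta_{t,i}\in(\delta,2\delta]$ for a common $\delta$.

Consider a group with total weight $m$ and arm distribution $\nu$, and write $B=B_\gamma(n)$. By (1) and (2), $\pi_t\ge\frac12mB\delta^2\,W\nu$. Since $\mu\ge m\nu$ and $\pi_t\le1$,
$$mB\delta^2w_-\le2P,\qquad m^2B\delta^2w_0\le2P,\qquad mB\delta^2w_+\le2,\qquad mB/n\le z.$$
Because $B\ge\Theta_\gamma(n)$, one of four cases holds.

- If $B\ge n$, then $m\delta\le m\le z$.
- If $B^2w_-\ge n$, then $(m\delta)^2\le(mB\delta^2w_-)(mB/n)\le2Pz$.
- If $B\gamma w_0\ge1$, then $(m\delta)^2\le(m^2B\delta^2w_0)\gamma\le2Pz$.
- If $B^2\gamma w_+\ge n$, then $(m\delta)^2\le(mB\delta^2w_+)(mB/n)\gamma\le2z^2$.

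The group therefore gains at most $2m\delta\le3\sqrt{Pz}+3z$. In total, the large threats gain at most
$$z+3L\sqrt{Pz}+3Lz\le P+7L^2z$$
in round $t$. Undo the normalization and sum over $t$, using $|J_i|\le n_i$. This gives $\mathrm{gain}\le\mathrm{price}+(7L^2+1)\,\mathrm{budget}$.

**Part (ii).** Let $\nu$ attain $\Theta_\gamma(n)$, and let arm $j$ attain $w_-(\nu)$. Choose $\lfloor T/n\rfloor$ disjoint blocks of $n$ consecutive rounds, and let $T'\ge T/2$ be their total length. The comparators are arm $j$ on $[T]$, with budget $\gamma T$, and every arm on every block, with budget $r$. The learner meets these budgets, so $\Lambda\le60$ by Theorem 1(i).

Suppose $r\le\varepsilon\,\Theta_\gamma(n)$ for a small constant $\varepsilon$. Let $K=200$, and build a packing as follows.

- The comparator on $[T]$ has one threat, with weight 1, deadline $T$ and all $\delta_{t,i}=0$.
- For each block and each arm $k$ with $\nu_k>0$, there is a threat of weight $\gamma n\nu_k/r$. Its deadline is the end of the block, and $\delta_{t,i}=Kr/n$ throughout the block.
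- The prices are $\pi_t=11K^3(\gamma r^2/n)\,W\nu$ inside the blocks and zero elsewhere.

For small $\varepsilon$, we have $\delta_{t,i}\le K\varepsilon\le\frac14$ and $\pi_t\le11K^3\varepsilon^2\le1$. Condition (1) follows from (2), because the weights on its right side sum to at least 1. Moreover,
$$\mathrm{gain}=K\gamma T',\qquad\mathrm{budget}=\gamma T+\gamma T'\le3\gamma T',$$
$$\mathrm{price}=11K^3\gamma T'\Big(\frac{r^2w_-}n+\gamma rw_0\Big)\le11K^3(\varepsilon^2+\varepsilon)\,\gamma T'\le\gamma T'.$$
Hence $\Lambda\ge(K-1)/3>60$, a contradiction. ∎
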